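\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\R{{\mathbb R}}
\def\L{{\mathbb L}}
\def\I{{\mathcal I}}
\def\e{\varepsilon}

\begin{document}

\mainmatter

\title{Threshold Strategies under a Relaxed Drift Condition: the Exact Worst-Case Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Strategies under a Relaxed Drift Condition}
\institute{}
\maketitle

\begin{abstract}
We study an investment timing problem in which one threshold is the best of all thresholds from every initial state. For a diffusion, this threshold is known to be optimal over all stopping times exactly when, above it, the expected growth rate of the net present value does not exceed the discount rate. We allow this growth rate to be up to $\kappa=1+\e$ times the discount rate, and find the exact worst-case ratio of the optimal value to the value of the threshold strategy. For diffusions with continuous coefficients the ratio is $2-1/\kappa$ if $\kappa\ge2$. It is strictly larger than this if $1<\kappa<2$, and is $1+(\frac14+o(1))\,\e\log(1/\e)$ as $\e\to0$. Under the corresponding conditions the exact ratio is $1+\e\log(1+1/\e)$ for standard Markov processes without upward jumps, and is infinite when upward jumps are allowed.
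\end{abstract}

\section{Introduction}

A basic model of real options theory describes an investor who may, at any time, pay a cost $I$ and receive a project whose present value $X_t$ is random (see \cite{MS}, \cite{DP}). With a discount rate $\rho>0$, this opportunity is worth
\begin{equation}\label{value}
V(x)=\sup_\tau \E^x (X_\tau-I)e^{-\rho\tau}{\bf 1}_{\{\tau<\infty\}},
\end{equation}
where $\tau$ runs over all stopping times. In applications one often optimizes only over threshold strategies, which invest when $X_t$ first reaches or exceeds a chosen level (see \cite{DPS}).

Conditions under which this restriction costs nothing are well understood for diffusions. Sufficient conditions are given in \cite{Al}, \cite{Vi}. Arkin and Slastnikov \cite{AS} characterized the case in which one threshold $p^*$ is best among thresholds from every initial state. They also showed that such a threshold solves (\ref{value}) from every state if and only if the drift of $X_t$ satisfies
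\begin{equation}\label{D1}
a(p)\le\rho(p-I)\quad\mbox{for } p>p^*.
\end{equation}
Criteria for general payoffs can be found in \cite{CM}, \cite{ASv}, \cite{AS17}; see also \cite{AS21}. The optimal stopping set can be disconnected even for a linear payoff, as the example in \cite{MSa} shows.

These criteria tell whether the loss from a threshold strategy is zero. To our knowledge, its size has not been determined when they fail. This leads to the following question. If (\ref{D1}) is violated by a factor of at most $\kappa=1+\e$, how much can be lost by using the threshold $p^*$? The usual verification argument bounds the loss by the expected discounted integral of $(a(X_t)-\rho(X_t-I))^+$ over the time spent above $p^*$. This does not answer the question, because $X_t-I$ may now grow faster than it is discounted.

We find the exact worst-case ratio $C(\kappa)$ between $V$ and the value of the threshold strategy, with no bound imposed on the volatility. It equals $2-1/\kappa$ for $\kappa\ge2$, is given by a different formula for $1<\kappa<2$, and satisfies $C(1+\e)-1\sim\frac14\e\log(1/\e)$. Thus the criterion of \cite{AS} is stable, uniformly over all diffusions that have such a threshold $p^*$, but no estimate linear in $\e$ holds. The examples that show this differ from geometric Brownian motion only on a compact interval. Worst-case ratios for threshold rules are familiar from prophet inequalities (see, e.g., \cite{SC}), where the comparison is with an observer who knows the future.

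In Section 2.1 we give the assumptions and recall the results of \cite{AS}. Section 2.2 defines $C(\kappa)$ and derives its properties. The upper bound is proved in Section 2.3, and the matching examples are constructed in Section 2.4. Section 2.5 solves the same problem for Markov processes with jumps. Downward jumps multiply the worst-case loss asymptotically by four as $\e\to0$, and upward jumps make it infinite.

\section{Loss from the Optimal Threshold Strategy}

Put $g(x)=x-I$ and $\tau_p=\inf\{t\ge0:X_t\ge p\}$. Discounted payoffs are understood to be zero at an infinite stopping time and after the lifetime of the process. The value of the threshold $p$ is
$$
V(p;x)=\E^x g(X_{\tau_p})e^{-\rho\tau_p}.
$$
We fix a threshold $p^*>I$ and write $\Phi(x)=V(p^*;x)$. Our basic hypothesis is

\medskip
\noindent{\bf (T)}\quad $V(p;x)\le\Phi(x)$ for all thresholds $p$ and all initial states $x$.

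\subsection{Mathematical Assumptions}

Until Section 2.5, $X_t$ is a diffusion on an interval $\I=(l,r)$ containing $p^*$, with
$$
dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t .
$$
The functions $a$ and $\sigma>0$ are continuous, and the process is killed if it reaches an endpoint. Let $\psi$ and $\varphi$ be the positive increasing and decreasing fundamental solutions of
\begin{equation}\label{ode}
\L f:=af'+\tfrac12\sigma^2f''=\rho f .
\end{equation}
Then $\E^xe^{-\rho\tau_p}=\psi(x)/\psi(p)$ for $x\le p$ (see \cite{BS}). With $h=g/\psi$ we have $\Phi=h(p^*)\psi$ on $(l,p^*]$ and $\Phi=g$ on $[p^*,r)$.

By \cite[Theorem 1]{AS}, hypothesis (T) is equivalent to
\begin{equation}\label{hcond}
h(p)\le h(p^*)\ \mbox{ for } p<p^*,\qquad h\ \mbox{ is non-increasing on } [p^*,r).
\end{equation}
For $\kappa\ge1$ consider the drift condition

\medskip
\noindent{\bf (D$_\kappa$)}\quad $a(p)\le\kappa\rho(p-I)$ for $p>p^*$.
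\medskip

\noindent By \cite[Theorem 2]{AS}, $V=\Phi$ on $\I$ if and only if (D$_1$) holds and
\begin{equation}\label{weak}
h(p)\le h(p^*)\ \mbox{ for } p<p^*,\qquad h'(p^*)=0 .
\end{equation}
Equivalently, $V=\Phi$ if and only if (T) and (D$_1$) hold. From now on $\kappa>1$ and $\e=\kappa-1$.

\subsection{The Worst-Case Constant}

For $0<q<1$ put
\begin{equation}\label{mu}
\mu(q)=\max_{s\ge\e}\ \frac{s(\e-qs)}{\e+qs^2}.
\end{equation}
The derivative of this fraction in $s$ has the sign of $\e-qs(s+2)$. Hence the maximum is attained only at
$$
S(q)=\max\bigl\{\e,\ \sqrt{1+\e/q}-1\bigr\},
$$
and, with $\bar q=1/(1+\kappa)$,
\begin{equation}\label{mu2}
\mu(q)=\begin{cases}
\frac12\bigl(\sqrt{1+\e/q}-1\bigr), & 0<q\le\bar q,\\[3pt]
\e(1-q)/(1+\e q), & \bar q\le q<1.
\end{cases}
\end{equation}
Define
$$
A(q)=\log\frac1{1-q},\qquad B(q)=\int_q^1\frac{\mu(\xi)}{1-\xi}\,d\xi .
$$
The function $A$ increases from $0$ to $\infty$, while $B$ is positive and decreases to $0$. So the equation $A(q)=B(q)$ has a unique root $q_\kappa\in(0,1)$. We set
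\begin{equation}\label{C}
C(\kappa)=\frac1{1-q_\kappa},\qquad\mbox{so that}\qquad
\log C(\kappa)=\max_{0<q<1}\min\{A(q),B(q)\}.
\end{equation}

\noindent{\bf Statement 1.} {\it If $\kappa\ge2$, then $C(\kappa)=2-1/\kappa$. If $1<\kappa<2$, then $C(\kappa)>2-1/\kappa$. As $\e\to0$,}
\begin{equation}\label{asym}
C(1+\e)=1+\frac\e4\Bigl(\log\frac1\e-\log\log\frac1\e+O(1)\Bigr).
\end{equation}

\begin{proof}
Taking $s=\e$ in (\ref{mu}) gives
$$
B(q)\ge B_0(q):=\int_q^1\frac{\e\,d\xi}{1+\e\xi}=\log\frac{\kappa}{1+\e q},
$$
with equality if and only if $q\ge\bar q$. The root of $A=B_0$ is $q_0=\e/(2\kappa-1)$, and $1/(1-q_0)=2-1/\kappa$. Also, $q_0\ge\bar q$ if and only if $\kappa\ge2$. Thus $q_\kappa=q_0$ for $\kappa\ge2$, and $q_\kappa>q_0$ for $\kappa<2$.

Now let $\e\to0$, $\Lambda=\log(1/\e)$, and $q=c\e\Lambda$ with $\frac18\le c\le\frac12$. On $[q,\bar q]$ we have $\mu(\xi)=\e/(4\xi)+O(\e^2/\xi^2)$, and $B(\bar q)=\log(1+\e/2)$. Therefore, uniformly in $c$,
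$$
B(q)=\frac\e4\log\frac1q+O(\e)=\frac\e4\bigl(\Lambda-\log\Lambda+O(1)\bigr).
$$
Since $A(q)\sim c\e\Lambda$, for small $\e$ the difference $A-B$ changes sign between $c=\frac18$ and $c=\frac12$. So the last formula applies at $q_\kappa$, and (\ref{asym}) follows from $C(\kappa)=e^{B(q_\kappa)}$.
\qed
\end{proof}

\subsection{Upper Bound for the Loss}

For $x\ge p^*$ we use the variable $z=\log g(x)$ and denote $d/dz$ by a dot. A function keeps its name when regarded as a function of $z$. Put
\begin{equation}\label{ab}
\alpha=\frac{2\rho g^2}{\sigma^2},\qquad \beta=\alpha\Bigl(\kappa-\frac{a}{\rho g}\Bigr).
\end{equation}
Condition (D$_\kappa$) means that $\beta\ge0$, and equation (\ref{ode}) becomes
\begin{equation}\label{lin}
\ddot f=\dot f+\alpha(f-\kappa\dot f)+\beta\dot f .
\end{equation}

We shall compare $\psi$ with a second positive solution $H$ of (\ref{lin}). Define
$$
u=\frac{\dot\psi}{\psi},\qquad v=\frac{\dot H}{H},\qquad
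s=\kappa u-1,\qquad q=\frac{\kappa v-1}{\kappa u-1},\qquad w=\log\frac Hg .
$$
Since $\dot h/h=1-u$, the inequality $h'\le0$ is equivalent to $s\ge\e$, and $h'<0$ to $s>\e$.

\begin{lemma}\label{L1}
Let $\alpha,\beta$ be piecewise continuous, and let $\psi,H$ be positive $C^1$ solutions of \emph{(\ref{lin})} on an interval where $s>0$. Then
\begin{align}
\dot s&=\frac{(s+1)(\e-s)}{\kappa}-\kappa\alpha s+\beta(s+1),\label{s}\\
\dot q&=\frac{1-q}{\kappa s}\,\bigl(\e+qs^2+\kappa\beta\bigr),\qquad
\dot w=\frac{qs-\e}{\kappa}.\label{qw}
\end{align}
In particular, where $0<q<1$ and $\beta\ge0$,
\begin{equation}\label{key}
\dot w=\frac{s(qs-\e)}{\e+qs^2+\kappa\beta}\cdot\frac{\dot q}{1-q}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{lin}), $\dot u=u(1-u)+\alpha(1-\kappa u)+\beta u$, which is (\ref{s}). The function $n=\kappa v-1=qs$ satisfies (\ref{s}) as well. The linear terms of (\ref{s}) cancel in $\dot ns-n\dot s$, and we get
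$$
s^2\dot q=\dot ns-n\dot s=(s-n)\Bigl(\frac{\e+ns}{\kappa}+\beta\Bigr).
$$
This is the first equation in (\ref{qw}). The second one is $\dot w=v-1$.
\qed
\end{proof}

The coefficient $\alpha$, for which we have no bound, does not appear in (\ref{qw}). Passing to such coordinates is a classical device in singular control problems (see \cite{Ke}). Here it has the further advantage that $q$ is monotone.

\begin{lemma}\label{L2}
Let \emph{(T)} and \emph{(D$_\kappa$)} hold, and let $p^*\le c<b<r$. Suppose that $H$ solves \emph{(\ref{ode})}, equals $g$ at $c$ and $b$, and exceeds $g$ on $(c,b)$. Then $H\le C(\kappa)g$ on $[c,b]$.
\end{lemma}

\begin{proof}
On $[c,b]$ we have $s\ge\e$ and $\beta\ge0$. For $c<x<b$,
$$
H(x)/\psi(x)>h(x)\ge h(b)=H(b)/\psi(b).
$$
The Wronskian of two solutions has a constant sign, so $(H/\psi)'<0$ on all of $[c,b]$. Hence $v<u$, that is, $q<1$. At the point $c$ we have $\dot w\ge0$, so $q>0$ there by (\ref{qw}). Also by (\ref{qw}), $\dot q>0$ whenever $0<q<1$. Consequently $q$ increases and stays in $(0,1)$ on $[c,b]$.

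The first fraction in (\ref{key}) is less than $1$. It is also at least $-\mu(q)$. This is clear if $qs\ge\e$, and otherwise it follows from $\beta\ge0$, $s\ge\e$ and (\ref{mu}). Thus
$$
-\mu(q)\,\frac{\dot q}{1-q}\le\dot w\le\frac{\dot q}{1-q}.
$$
Recall that $w=0$ at $c$ and at $b$. Integrating the right inequality from $c$ to $x$ gives $w(x)\le A(q(x))$. Integrating the left one from $x$ to $b$ gives $w(x)\le B(q(x))$. By (\ref{C}), $w(x)\le\log C(\kappa)$.
\qed
\end{proof}

\begin{theorem}\label{T1}
Let $X_t$ be a diffusion as in Section 2.1 that satisfies \emph{(T)} and \emph{(D$_\kappa$)}. Then
$$
V(x)\le C(\kappa)\,V(p^*;x)\quad\mbox{for all } x\in\I .
$$
\end{theorem}

\begin{proof}
i) For $c<b$ in $\I$, let $H=H_{c,b}$ be the solution of (\ref{ode}) that equals $g^+$ at $c$ and $b$. We show that $H\le C(\kappa)\Phi$ on $[c,b]$.

By (\ref{hcond}), $h(p^*)\psi\ge g^+$ on $\I$. The maximum principle gives $H\le h(p^*)\psi$ on $[c,b]$, which settles the points $x\le p^*$.

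Let $x\in[c,b]$ be such that $x>p^*$ and $H(x)>g(x)$. We have $H\le g$ at $\max\{c,p^*\}$ and at $b$. So $x$ lies in an interval to which Lemma \ref{L2} applies, and $H(x)\le C(\kappa)g(x)=C(\kappa)\Phi(x)$.

ii) To pass to all stopping times we use the transformation from \cite{DK}. The increasing function $\psi/\varphi$ maps $\I$ onto an open interval; take it as a new coordinate. A function $f$ solves (\ref{ode}) if and only if $f/\varphi$ is affine in this coordinate. In particular, the functions $H_{c,b}/\varphi$ are the chords of $g^+/\varphi$. By i) and the inequality $g^+\le\Phi$, the least concave majorant of $g^+/\varphi$ is finite and does not exceed $C(\kappa)\Phi/\varphi$.

Fix $x\in\I$. A supporting line of this majorant gives a solution $f$ of (\ref{ode}) with $f\ge g^+$ on $\I$ and $f(x)\le C(\kappa)\Phi(x)$. Up to the lifetime of $X_t$, the process $e^{-\rho t}f(X_t)$ is a non-negative local martingale. By Fatou's lemma, $\E^xg(X_\tau)e^{-\rho\tau}\le f(x)$ for every stopping time $\tau$.
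\qed
\end{proof}

\begin{remark}
Linearity of the payoff is not essential. Let $g$ be continuous on $\I$, and of class $C^2$ with $g>0$, $g'>0$ on $[p^*,r)$. Suppose that (\ref{hcond}) holds and $\L g\le\kappa\rho g$ on $(p^*,r)$. Then the same proof gives $V\le C(\kappa)\Phi$. One only has to replace $a$ and $\sigma$ in (\ref{ab}) by $\L g$ and $\sigma g'$.
\end{remark}

\begin{remark}
For $\kappa=1$, hypothesis (T) can be replaced by the weaker conditions (\ref{weak}). This is impossible for every $\kappa>1$. Take a process with $r=\infty$ that satisfies (\ref{weak}) and (D$_1$). Change its coefficients above some level greater than $p^*$, keeping $\beta\ge0$, so that $\alpha=1/\kappa$ and $\beta=0$ for large $z$. Then (\ref{weak}) and (D$_\kappa$) hold. But for large $z$ equation (\ref{lin}) reads $\ddot f=f/\kappa$. Hence $\psi=O(g^{1/\sqrt\kappa})$, $h(p)\to\infty$ as $p\to\infty$, and $V\equiv\infty$.
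\end{remark}

\subsection{Diffusions with the Largest Loss}

We now show that $C(\kappa)$ cannot be reduced for any $\kappa>1$, even for smooth local changes of a process for which the threshold strategy is optimal.

\begin{theorem}\label{T2}
Suppose that a diffusion on $(l,\infty)$ with $C^\infty$ coefficients $a_0$ and $\sigma_0>0$ satisfies \emph{(T)}, and that $a_0(p)<\rho(p-I)$ for $p\ge p^*$. Let $\kappa>1$ and $C'<C(\kappa)$. Then there are $C^\infty$ coefficients $a$ and $\sigma>0$, equal to $a_0$ and $\sigma_0$ outside a compact subinterval of $(p^*,\infty)$, for which \emph{(T)} and \emph{(D$_\kappa$)} hold, $h'<0$ on $(p^*,\infty)$, and
$$
V(x)>C'\,V(p^*;x)\quad\mbox{for some } x>p^* .
$$
\end{theorem}

\begin{proof}
Write $C=C(\kappa)$ and choose $\eta>0$ with $e^{-2\eta}C>C'$. The original coefficients give $\alpha,\beta>0$ on $[p^*,\infty)$. For them, by (\ref{s}),
\begin{equation}\label{barrier}
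\dot s=\kappa\alpha\Bigl(1-\frac{a_0}{\rho g}\Bigr)>0\qquad\mbox{whenever } s=\e .
\end{equation}
Since $s=\e$ at $p^*$, it follows that $s>\e$ to the right of $p^*$. Fix $z_0>\log g(p^*)$.

\smallskip
i) We first define piecewise constant $\alpha,\beta\ge0$ on an interval $[z_0,z_5]$ made of five pieces. We continue $\psi$ from $z_0$ as a $C^1$ solution of (\ref{lin}). The construction depends on a small number $d>0$ and on large numbers $N$ and $L$.

\smallskip
1) On $[z_0,z_1]$, where $z_1=z_0+1$, let $\alpha=0$ and let $\beta\ge0$ be constant. Then $\dot u=u(1+\beta-u)$, so $u$ remains greater than $1$. The value $u(z_1)$ is continuous in $\beta$ and tends to infinity with $\beta$. For small $d$ we can therefore choose $\beta$ so that $u(z_1)=d^{-2}$.

\smallskip
2) On $[z_1,z_2]$, where $z_2=z_1+\log(1+d)$, let $\alpha=\beta=0$. Again $u>1$. The solutions of (\ref{lin}) are now affine in $y=e^{z-z_1}$, and $\psi=\psi(z_1)\bigl(1+(y-1)/d^2\bigr)$. Define the solution $H$ on this piece by
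$$
H=e^{z_1}\bigl(1+(C-1)(y-1)/d\bigr),
$$
and continue it to the right by (\ref{lin}). Then $w(z_1)=0$. Since $(C-1)/C=q_\kappa$, at $z_2$ we have
$$
u=\frac1d,\qquad v=\frac{(1+d)q_\kappa}{d},\qquad w=\log\frac{C}{1+d}.
$$
Thus $(q,w)(z_2)\to(q_\kappa,\log C)$ as $d\to0$. For small $d$ we also have $0<q(z_2)<1$ and $s(z_2)>S(q_\kappa)$. From $z_2$ on we shall have $\beta=0$ and $s\ge\e$. So, by (\ref{qw}), $q$ stays in $(0,1)$, $w$ stays finite, and $H$ stays positive.

\smallskip
3) Let $\alpha=N$ and $\beta=0$ up to the first point $z_3$ at which $s=S(q_\kappa)$. Here $\dot s\le-\kappa N\e$ by (\ref{s}), so $z_3-z_2=O(1/N)$ for fixed $d$. By (\ref{qw}), $\dot q$ and $\dot w$ are bounded on this piece uniformly in $N$. Taking $d$ small and then $N$ large, we can therefore make $(q,w)(z_3)$ as close to $(q_\kappa,\log C)$ as we wish.

\smallskip
4) Let $\alpha=1/\kappa$ and $\beta=0$ up to the first point $z_4\ge z_3$ at which $s=\e$. This point exists because on this piece
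$$
\dot s=-\bigl(s(s+2)-\e\bigr)/\kappa\le-\e .
$$
The function $q=\e/(s(s+2))$ solves the first equation in (\ref{qw}) on this piece. Indeed, for this function both sides are equal to $2q(1-q)(s+1)/\kappa$.

\smallskip
5) On $[z_4,z_5]$, where $z_5=z_4+L$, let $\alpha=\beta=0$. Then $s\equiv\e$ and $\dot q=(1-q)(1+\e q)/\kappa$. Hence $q(z_5)\to1$ as $L\to\infty$.

\smallskip
Consider the solution of (\ref{qw}) on $[z_3,z_5]$ that starts exactly from $(q_\kappa,\log C)$. If $q_\kappa<\bar q$, it satisfies $qs(s+2)=\e$ on the fourth piece and reaches $q=\bar q$ at $z_4$. If $q_\kappa\ge\bar q$, then $z_4=z_3$. In both cases $s=S(q)$ on all of $[z_3,z_5]$. So (\ref{key}) gives $\dot w=-\mu(q)\dot q/(1-q)$, and
$$
w(z_5)=\log C-B(q_\kappa)+B(q(z_5))=B(q(z_5)).
$$
Fix $L$ so that this number is less than $\eta$. The function $s(z_3+\cdot\,)$ does not depend on $d$ or $N$. By continuous dependence on the initial data in (\ref{qw}), we can now choose $d$ and $N$ so that the actual function $w$ satisfies
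\begin{equation}\label{three}
w(z_1)<\eta,\qquad w(z_3)>\log C-\eta,\qquad w(z_5)<\eta .
\end{equation}
By construction, $s\ge\e$ on $[z_0,z_5]$.

\smallskip
ii) Next we make the coefficients smooth and positive. Outside $[z_0,z_5]$ keep the original $\alpha$ and $\beta$. Take a compact interval $K\subset(\log g(p^*),\infty)$ that contains $[z_0,z_5]$ in its interior. Keep fixed the Cauchy data of $\psi$ at the left end of $K$, and those of $H$ at $z_1$. By Gronwall's inequality, $\psi$ and $H$ then depend continuously in $C^1(K)$ on $\alpha,\beta\in L^1(K)$.

First add a small constant $\delta>0$ to $\beta$ on $[z_0,z_5]$. This preserves (\ref{three}). By (\ref{s}), the difference between the new and the old $s$ solves a linear equation with the positive forcing term $\delta(s+1)$ and vanishes at $z_0$. Hence now $s>\e$ on $[z_0,z_5]$ and, by (\ref{barrier}), on all of $K$.

Then approximate $\alpha$ and $\beta$ in $L^1(K)$ by positive $C^\infty$ functions that agree with the original ones near the ends of $K$. A close enough approximation preserves (\ref{three}) and the inequality $s>\e$ on $K$. By (\ref{barrier}), $s>\e$ also to the right of $K$. For $x\ge p^*$ define
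$$
\sigma^2=2\rho g^2/\alpha,\qquad a=\rho g\,(\kappa-\beta/\alpha),
$$
and keep $a_0,\sigma_0$ for $x<p^*$.

These coefficients are smooth and satisfy (D$_\kappa$). For $x\le p$, the quantity $\E^xe^{-\rho\tau_p}$ depends only on the coefficients below $p$. So the continued function $\psi$ is the increasing fundamental solution for the new process. Thus $h$ is unchanged on $(l,p^*]$, and $h'<0$ on $(p^*,\infty)$. By (\ref{hcond}), (T) holds.

\smallskip
iii) Let $c<x<b$ be the states that correspond to $z_1,z_3,z_5$, and let $\tau$ be the exit time from $(c,b)$. By (\ref{three}) and Dynkin's formula,
$$
V(x)\ge\E^xg(X_\tau)e^{-\rho\tau}\ge e^{-\eta}\,\E^xH(X_\tau)e^{-\rho\tau}
=e^{-\eta}H(x)>e^{-2\eta}Cg(x).
$$
Since $g(x)=V(p^*;x)$, the theorem follows.
\qed
\end{proof}

\begin{example}
Let $I>0$ and $dX_t=X_t(\nu\,dt+\sigma\,dW_t)$ with $\nu<\rho$. Then $\psi(x)=x^\lambda$ for some $\lambda>1$, and (T) holds with $p^*=\lambda I/(\lambda-1)$. Since $\psi''>0$, equation (\ref{ode}) gives $\nu p<\rho\psi(p)/\psi'(p)\le\rho(p-I)$ for $p\ge p^*$. So Theorem \ref{T2} applies. For the modified process, $p^*$ is still the only root of the smooth-pasting equation $h'(p)=0$, and the second-order condition $\psi''(p^*)>0$ of \cite[Statement 1]{AS} still holds. Adding these assumptions to Theorem \ref{T1} therefore does not improve its constant.
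\end{example}

\begin{remark}
The fourth piece of the construction is present exactly when $\kappa<2$. It accounts for the change of formula at $\kappa=2$ and for the logarithm in (\ref{asym}). On this piece $a=\kappa\rho g$ and $\sigma^2=2\kappa\rho g^2$, so that $\log(X_t-I)$ moves as a Brownian motion without drift.
\end{remark}

\subsection{Processes with Jumps}

Now let $X_t$ be a standard Markov process (see \cite{BG}) on a locally compact subset of $\R$. Hypothesis (T) keeps its meaning, and the drift condition takes the form

\medskip
\noindent{\bf (D$'_\kappa$)}\quad the function $\Phi$ is $\kappa\rho$-excessive.
\medskip

\noindent For a diffusion satisfying (T), the function $\Phi$ is $C^1$ and solves (\ref{ode}) below $p^*$, so It\^o's formula shows that (D$'_\kappa$) is the same as (D$_\kappa$). In general, (T) gives $\Phi\ge g^+$. Hence (T) and (D$'_1$) imply $V=\Phi$ whatever the jumps are. For $\kappa>1$ the direction of the jumps matters. Put
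$$
C_-(\kappa)=1+\int_1^\infty\frac{\e\,dy}{y(1+\e y)}=1+\e\log\Bigl(1+\frac1\e\Bigr).
$$

We use two standard facts. First, if a finite function $\Phi$ satisfies (D$'_\kappa$), then $e^{-\kappa\rho t}\Phi(X_t)$ is a right-continuous supermartingale \cite[Chapter II]{BG}. Second, let $f\ge0$ be a bounded continuous payoff with value function $U$, and let $\delta>0$. Then the entry time $\theta$ into $\{U\le f+\delta\}$ satisfies $\E^xf(X_\theta)e^{-\rho\theta}\ge U(x)-\delta$ (see \cite[Section 3.3]{Sh}, applied to the process killed at rate $\rho$).

\begin{theorem}\label{T3}
Let $\kappa>1$, and consider standard Markov processes that satisfy \emph{(T)} and \emph{(D$'_\kappa$)}.

\emph{i)} If $X_t$ has no upward jumps, then $V(x)\le C_-(\kappa)\,V(p^*;x)$ for all $x$.

\emph{ii)} There is such a process without upward jumps for which the supremum of $V(x)/V(p^*;x)$ equals $C_-(\kappa)$.

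\emph{iii)} There is such a process with upward jumps for which $V(x)=\infty$ at some $x>p^*$.
\end{theorem}

\begin{proof}
i) Without upward jumps, $X_{\tau_p}=p$ on $\{\tau_p<\infty\}$ when $X_0\le p$. In particular,
\begin{equation}\label{Phi}
g^+(y)\le\Phi(y)\le g(\max\{y,p^*\}).
\end{equation}

Let $x\ge p^*$. Take $n>g(x)$ and $\delta>0$. Let $U$ be the value function of the payoff $f=\min\{g^+,n\}$, and let $\theta$ be the entry time into $\Gamma=\{U\le f+\delta\}$. It is enough to prove that
\begin{equation}\label{goal}
\E^xf(X_\theta)e^{-\rho\theta}\le C_-(\kappa)\Phi(x),
\end{equation}
since we can then let $\delta\to0$ and $n\to\infty$.

The set $\Gamma$ contains all states $y\ge I+n$. Let $b$ be the infimum of the set $(\Gamma\cap[x,\infty))\cup\{I+n\}$, and put $\tau=\theta\wedge\tau_b$. For every $b'$ in this set we have $\theta\le\tau_{b'}$, so $X_\theta\le b$ on $\{\theta<\infty\}$. Hence the left side of (\ref{goal}) is at most
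$$
J=\E^x\Phi(X_\tau)e^{-\rho\tau}.
$$
If $b=x$, then $J=\Phi(x)$, so let $b>x$. The point $X_\theta$ lies in the closure of $\Gamma$, which does not meet $(x,b)$. Therefore $X_\tau\le x$ on $\{\tau<\tau_b\}$.

By shifting and rescaling space and time, assume that $I=0$, $x=1$ and $\rho=1$. Then $\Phi(X_\tau)\le1$ on $\{\tau<\tau_b\}$, by (\ref{Phi}). Take a partition $1=y_0<\dots<y_k=b$ and put
\begin{gather*}
t_i=\tau\wedge\tau_{y_i},\qquad J_i=\E^x\Phi(X_{t_i})e^{-t_i},\qquad
F_i=\E^x\bigl[e^{-\tau_{y_i}};\ \tau_{y_i}\le\tau\bigr],\\
R_i=\E^x\bigl[\Phi(X_\tau)e^{-\tau};\ \tau_{y_{i-1}}\le\tau<\tau_{y_i}\bigr],\qquad
\gamma_i=y_{i-1}F_{i-1}-y_iF_i .
\end{gather*}
Then $J_0=F_0=1$, $J_k=J$, and $\Delta_i:=J_i-J_{i-1}=R_i-\gamma_i$.

The strong Markov property at $\tau_{y_{i-1}}$ and (T) give $F_i\le F_{i-1}y_{i-1}/y_i$. Thus $\gamma_i\ge0$ and $F_i\le1/y_i$.

By (D$'_\kappa$) and integration by parts, the process
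$$
e^{-t}\Phi(X_t)-\e\int_0^te^{-t'}\Phi(X_{t'})\,dt',
$$
stopped at $\tau_b$, is a bounded supermartingale. Up to time $t_i$ we have $\Phi(X_t)\le y_i$. Optional sampling therefore gives
\begin{align*}
\Delta_i&\le\e y_i\,\E^x\bigl(e^{-t_{i-1}}-e^{-t_i}\bigr)\\
&=\e y_i\Bigl(F_{i-1}-F_i-\E^x\bigl[e^{-\tau};\ \tau_{y_{i-1}}\le\tau<\tau_{y_i}\bigr]\Bigr)
\le\e y_i(F_{i-1}-F_i-R_i).
\end{align*}
Substitute $y_i(F_{i-1}-F_i)=\gamma_i+(y_i-y_{i-1})F_{i-1}$ and $R_i=\Delta_i+\gamma_i$. We obtain
$$
(1+\e y_i)\Delta_i\le\e(y_i-y_{i-1})F_{i-1}-\e(y_i-1)\gamma_i\le\e\,\frac{y_i-y_{i-1}}{y_{i-1}}.
$$
Dividing by $1+\e y_i$, summing over $i$ and refining the partition, we get
$$
J\le1+\int_1^b\frac{\e\,dy}{y(1+\e y)}\le C_-(\kappa).
$$
This proves (\ref{goal}), and hence the bound, for $x\ge p^*$.

Now let $x<p^*$. By the strong Markov property and the bound at $p^*$, the left side of (\ref{goal}) is at most
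$$
C_-(\kappa)\,\E^x\Phi(X_{\theta\wedge\tau_{p^*}})e^{-\rho(\theta\wedge\tau_{p^*})}=C_-(\kappa)\Phi(x).
$$

\smallskip
ii) Take $I=0$, $\rho=1$, $p^*=1$ and the state space $[1,\infty)$, so that $\Phi(y)=y$. Let the state $1$ be absorbing. At $y>1$ the process moves upward with speed $y(1+\e y)$ and jumps to $1$ with intensity $\e y$. From $x>1$ it reaches a level $p>x$ with probability $(1+\e x)/(1+\e p)$, so there is no explosion. Moreover,
$$
\E^xe^{-\tau_p}=\exp\Bigl(-\int_x^p\frac{1+\e y}{y(1+\e y)}\,dy\Bigr)=\frac xp .
$$
Thus every threshold has value $x$ from $x>1$, and value at most $1$ from the state $1$. So (T) holds. The generator applied to $\Phi$ equals $y(1+\e y)+\e y(1-y)=\kappa y$ for $y>1$, and equals $0$ at $y=1$. By localization and Fatou's lemma, (D$'_\kappa$) holds.

Starting from $x>1$, stop at the jump or at a level $b>x$, whichever comes first. This rule has value
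$$
b\cdot\frac xb+\int_x^b\frac xy\cdot\frac{\e y\,dy}{y(1+\e y)}
=x\Bigl(1+\int_x^b\frac{\e\,dy}{y(1+\e y)}\Bigr).
$$
It remains to let $b\to\infty$ and $x\downarrow1$.

\smallskip
iii) Take $I=0$, $\rho=1$, $p^*=\frac34$ and the states $2^i$ and $\frac34\,2^i$, $i=0,1,\dots$ Again $\Phi(y)=y$. Let the states $\frac34\,2^i$ be absorbing. From $2^i$ the process jumps to $2^{i+1}$ with intensity $\kappa$, and to $\frac34\,2^i$ with intensity $\e$. At $y=2^i$ the generator applied to $\Phi$ equals $\kappa y-\e y/4$, so (D$'_\kappa$) holds.

The discounted probabilities of the two jumps are $\kappa/(1+\kappa+\e)=\frac12$ and $\e/(2\kappa)$. From $2^i$, any higher threshold is first passed at a power of $2$, so every threshold has value $2^i$. From an absorbing state $y$, every threshold has value $y$ or $0$. Hence (T) holds. But stopping at the moment of absorption gives
$$
V(1)\ge\sum_{i\ge0}2^{-i}\cdot\frac{\e}{2\kappa}\cdot\frac34\,2^i=\infty .
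$$
This completes the proof.
\qed
\end{proof}

\end{document}
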